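# Synchronizing Parameterized Shared-Memory Systems Is NP-Complete with Two Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of arbitrarily many identical finite-state processes that share read/write registers, and ask whether all processes can gather in a target state. Waldburger solved this problem in polynomial time for one register and left open the case of any larger fixed number. We prove that it is NP-complete with two registers, even when their initial value cannot be read.

We then measure the cost of additional registers. Let one register be unrestricted and let the others have fixed numbers $m_2\ge\dots\ge m_d$ of writable symbols. The problem is then solvable in polynomial time. Under the Strong Exponential Time Hypothesis, and up to an absolute additive constant, the optimal exponent is $\sum_i(m_i-1)$ if the initial value cannot be read, and $m_2+m_2m_3+\dots+m_2\cdots m_d$ if it can.

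Finally, with two writable symbols and a readable initial value, logarithmically many registers suffice for NP-hardness. In that setting, under the Exponential Time Hypothesis, the optimal dependence on the number of registers is doubly exponential.

## 1 Introduction

**Parameterized verification.** A distributed algorithm is usually meant to work for any number of participants, and parameterized verification treats all these numbers at once. For anonymous processes that only read and write shared registers, this is often easier than treating one given number. A process can be shadowed by copies of itself, so that a write performed once can be repeated on demand. This argument weakens when *all* processes must reach a target state, because the copies have to get there too. The resulting synchronization problem is called TARGET. It is a special case of DNF-PRP, the presence reachability problem for constraints in disjunctive normal form.

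Waldburger [10] proved that both problems are NP-complete when the number of registers is part of the input, and solvable in polynomial time for one register. He left open whether they remain tractable for a fixed number of registers greater than one [10, Section 3.3], as coverability does.

**Contributions.** We show that they do not, unless P = NP. TARGET is NP-complete with two registers, even if each process takes at most six steps and the protocol is *uninitialized*, meaning that it never reads the initial value.

The one-register result does extend to protocols in which all registers but one have bounded alphabets, and we determine how far. We give a polynomial-time algorithm for DNF-PRP whose exponent is optimal, up to an absolute additive constant, under the Strong Exponential Time Hypothesis (SETH). The exponent behaves like the *sum* of the bounded alphabet sizes for uninitialized protocols, and like their *product* in general. Initialization thus has an exponential effect, although it can be eliminated in polynomial time when there is one register [10].

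The product arises because the target objective can force all processes through a long sequence of memory contents in lockstep. The same construction shows that TARGET is NP-hard with logarithmically many initialized Boolean registers. Under the Exponential Time Hypothesis (ETH), it gives a lower bound that is doubly exponential in their number.

**Related work.** The hardness proofs for TARGET in [10] use at least one register per propositional variable. Waldburger's thesis [11] returns to this model. As we recall it (we could not consult it), it proves TARGET W[2]-hard in the number of registers. Such a bound does not exclude a polynomial algorithm for each fixed number.

With a distinguished leader, coverability is NP-complete for one register [3]. Chini, Meyer and Saivasan [1] give fine-grained bounds in that setting. As in these works, our reductions use auxiliary processes to check a guessed solution. Our difficulty is to make the guess unique without a leader. One gadget writes a register, writes another and rereads the first, a pattern familiar from Lamport's mutual exclusion algorithm [7]. Roupin and Sangnier [9] enforce lockstep among anonymous processes with a much stronger primitive, shared counters with zero tests.

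Our algorithm builds on saturation [2] and on alternating forward and backward pruning [4, 10]. Witnesses organized by strongly connected components also appear in [1].

The proof of one proposition is deferred to the appendix.

## 2 Register Protocols

### 2.1 Definitions

We use the roundless model of [10].

**Definition 1.** A *register protocol* is a tuple $\mathcal P=\langle Q,Q_0,d,D,\bot,\Delta\rangle$, where

- $Q$ is a finite set of states and $Q_0\subseteq Q$ is the set of initial states;
- $d$ is the number of registers;
- $D$ is a finite alphabet containing the initial symbol $\bot$;
- $\Delta$ is a set of transitions $(q,\mathit{op},q')$ with *source* $q$ and *destination* $q'$. The action $\mathit{op}$ is $\mathsf{read}_i(a)$ with $a\in D$, or $\mathsf{write}_i(a)$ with $a\in D\setminus\{\bot\}$, where $1\le i\le d$.

Its size is $|\mathcal P|=|Q|+|D|+|\Delta|+d$. It is *uninitialized* if no transition reads $\bot$.

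A *configuration* consists of a finite non-empty multiset of states, one per process, and a *valuation* in $D^d$. It is *initial* if all its states are in $Q_0$ and its valuation is $v_0=\bot^d$. In a step, one process takes one transition. The action $\mathsf{read}_i(a)$ requires register $i$ to hold $a$, and $\mathsf{write}_i(a)$ stores $a$ there. Executions start in an initial configuration with any number of processes.

### 2.2 Reachability Problems

An execution is *synchronizing* if it ends with all processes in a given state $q_f$.

> **TARGET**
> **Input:** A register protocol $\mathcal P$ and a state $q_f$.
> **Question:** Is there a synchronizing execution?

> **DNF-PRP**
> **Input:** A register protocol $\mathcal P$ and a formula $\phi$ in disjunctive normal form over the atoms "some process is in $q$" and "register $i$ holds $a$".
> **Question:** Does some execution end in a configuration satisfying $\phi$?

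Both problems are in NP [10, Proposition 8]. We write $n$ for the input size.

We use two standard consequences of the hypotheses in [5, 6], for formulas with $\nu$ variables and $r$ clauses. Under ETH, 3-SAT cannot be solved in time $2^{o(\nu+r)}$. Under SETH, CNF-SAT cannot be solved in time $2^{(1-\varepsilon)\nu}(\nu+r)^{O(1)}$ for any $\varepsilon>0$.

### 2.3 Complexity Results

**Theorem 2.** *For every fixed $d\ge2$, TARGET and DNF-PRP are NP-complete. Hardness holds for uninitialized two-register protocols in which every path of transitions has length at most six. Under ETH, TARGET for these protocols cannot be solved in time $2^{o(|\mathcal P|)}$.*

A *profile* is a tuple $\mathbf m=(m_2,\dots,m_d)$ with $d\ge2$ and $m_2\ge\dots\ge m_d\ge1$. A protocol with $d$ registers *has profile* $\mathbf m$ if, for each $i\ge2$, its transitions write at most $m_i$ distinct symbols to register $i$. Registers $2,\dots,d$ are called *small*, and register 1 is unrestricted. Let

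$$\sigma(\mathbf m)=\sum_{i=2}^d(m_i-1),\qquad \pi(\mathbf m)=\sum_{j=2}^d\ \prod_{i=2}^j m_i .$$

**Theorem 3.** *Consider either the uninitialized protocols of profile $\mathbf m$, with $k=\sigma(\mathbf m)$, or all protocols of profile $\mathbf m$, with $k=\pi(\mathbf m)$.*

1. *DNF-PRP can be solved in time $2^{(k+d)^{O(1)}}\,|D|^k\,n^{O(1)}$, where the hidden constants do not depend on $\mathbf m$.*
2. *Under SETH, for every fixed $\mathbf m$ with $k\ge2$ and every $\varepsilon>0$, TARGET cannot be solved in time $O(n^{k-\varepsilon})$.*

**Theorem 4.** *For protocols with $D=\{\bot,0,1\}$ that may read $\bot$, TARGET is NP-hard even when $d=O(\log|\mathcal P|)$. Under ETH, it cannot be solved in time $2^{o(2^{d/2})}\,n^{O(1)}$.*

For this alphabet $\sigma\le d$ and $\pi\le2^d$, so Theorem 3 gives the upper bounds in the last row of Figure 1.

| | Uninitialized | General case |
|---|---|---|
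| One register [10] | PTIME | PTIME |
| Fixed $d\ge2$ | NP-complete | NP-complete |
| Fixed profile: optimal exponent under SETH | $\sigma(\mathbf m)+O(1)$ | $\pi(\mathbf m)+O(1)$ |
| $D=\{\bot,0,1\}$: dependence on $d$ | at most $2^{d^{O(1)}}$ | $2^{2^{\Theta(d)}}$ under ETH |

**Figure 1.** Complexity of TARGET and DNF-PRP.

## 3 Lower Bounds for Uninitialized Protocols

### 3.1 A Selection Problem

We reduce from the following variant of Hitting Set.

> **SELECT**
> **Input:** Disjoint non-empty sets $X_1,\dots,X_k$ with union $X$, and non-empty sets $C_1,\dots,C_r\subseteq X$, where $k,r\ge1$.
> **Question:** Are there $x_1\in X_1,\dots,x_k\in X_k$ such that every $C_l$ contains some $x_j$?

The size of an instance is $N=|X|+\sum_l|C_l|$. The next lemma is the usual variable-splitting argument, as in [8].

**Lemma 5.** *3-SAT reduces to SELECT with $N=O(\nu+r)$. Under SETH, for fixed $k\ge2$ and $\varepsilon>0$, SELECT cannot be solved in time $O(N^{k-\varepsilon})$.*

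*Proof.* Split the variables into $k$ blocks. Let $X_j$ be the set of assignments of block $j$, and let $C_l$ consist of the block assignments that satisfy clause $l$. Singleton blocks give the first claim. Blocks of at most $\lceil\nu/k\rceil$ variables give size and construction time $2^{\nu/k}(\nu+r)^{O(1)}$, which proves the second. ∎

We describe protocols by *threads*. A thread is a sequence of actions, and stands for a path through fresh states from the unique initial state $q_0$ to $q_f$. For a set $Y$, $\mathsf{read}_1(Y)$ stands for parallel transitions reading the elements of $Y$. In a synchronizing execution, every process runs one thread to its end.

### 3.2 Unique Choices without a Leader

**Proposition 6.** *Given a profile $\mathbf m$ and an instance of SELECT with $k=\sigma(\mathbf m)$, one can construct in time $O(dN)$ an equivalent instance of TARGET whose protocol is uninitialized and has profile $\mathbf m$.*

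*Proof.* Small register $i$ uses the symbols $0,\dots,m_i-1$. List the pairs $(i,b)$ with $1\le b<m_i$ as $(i_1,b_1),\dots,(i_k,b_k)$, and put

$$\mathsf{lock}_j=\mathsf{write}_{i_j}(b_j),\qquad \mathsf{check}_j=\mathsf{read}_{i_j}(b_j),\qquad \mathsf{clear}=\mathsf{write}_2(0)\cdots\mathsf{write}_d(0).$$

Register 1 uses $X$ and fresh symbols $c_0,\dots,c_r$. The threads are as follows.

| Thread | Actions |
|---|---|
| starter | $\mathsf{lock}_1;\ \mathsf{write}_1(c_0);\ \mathsf{read}_1(c_1);\ \mathsf{read}_1(X_1)$ |
| tester $l$, for $1\le l\le r$ | $\mathsf{write}_1(c_l);\ \mathsf{read}_1(c_{l+1});\ \mathsf{read}_1(C_l)$ |
| selector of $x\in X_j$ | $\mathsf{write}_1(x);\ \mathsf{check}_j;\ \mathsf{clear};\ \mathsf{lock}_{j+1};\ \mathsf{read}_1(x);\ \mathsf{read}_1(X_{j+1})$ |

The actions $\mathsf{read}_1(c_{r+1})$, $\mathsf{lock}_{k+1}$ and $\mathsf{read}_1(X_{k+1})$ are omitted. All selectors of $X_j$ share the state preceding $\mathsf{read}_1(X_{j+1})$, so the size is $O(dN)$.

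Suppose that $x_1,\dots,x_k$ is a solution. Take one starter, one copy of each tester and one selector of each $x_j$. The starter performs its first two actions. For $l=1,\dots,r$, tester $l$ writes $c_l$ and the writer of $c_{l-1}$ reads it. Then, for $j=1,\dots,k$, we do the following.

- The selector of $x_j$ writes $x_j$.
- The previous selector (the starter if $j=1$) reads $x_j$ and finishes. So does every unfinished tester $l$ with $x_j\in C_l$.
- The selector of $x_j$ runs alone up to and including $\mathsf{read}_1(x_j)$.

This execution is synchronizing.

Conversely, consider a synchronizing execution. A tester reads a symbol written by a selector. A selector of $X_j$ needs an occurrence of $\mathsf{lock}_j$, hence a selector of $X_{j-1}$ or, if $j=1$, a starter. So there is a starter. The final reads of the starter and of the selectors then show that every $X_j$ has a selector.

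Let $\lambda_j$ be the time of the last $\mathsf{lock}_j$. Let $\xi_j$ be the time of the last write of an element of $X_j$, and call this element $x_j$. The process acting at $\lambda_j$ later reads from register 1 a symbol outside $X_j$ and then a symbol in $X_j$. For $j<k$, the process acting at $\xi_j$ later performs $\mathsf{lock}_{j+1}$. Therefore

$$\lambda_1<\xi_1<\lambda_2<\xi_2<\dots<\lambda_k<\xi_k .$$

In each of these intervals, one register is frozen.

- **(a)** Register $i_j$ is not written in $(\lambda_j,\xi_j]$. Indeed, the process acting at $\xi_j$ next performs $\mathsf{check}_j$, and no $\mathsf{lock}_j$ occurs after $\lambda_j$.
- **(b)** For $j<k$, register 1 is not written in $(\xi_j,\lambda_{j+1}]$. Indeed, the process acting at $\lambda_{j+1}$ next reads an element of $X_j$, and none is written after $\xi_j$.

We claim that every $x\in X$ written after $\lambda_1$ is one of $x_1,\dots,x_k$. Let $t$ be the time of the last write of $x$, so that $\lambda_1<t\le\xi_k$. By (b), $t\in(\lambda_s,\xi_s]$ for some $s$. The selector acting at $t$ later writes to register $i_s$ during $\mathsf{clear}$. By (a), it does so after $\xi_s$. It therefore reads $x$ at some time $t'>\xi_s$. Since $x$ is not written after $t$, register 1 is not written in $(t,t')$. As $t\le\xi_s<t'$, we get $t=\xi_s$ and $x=x_s$.

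Finally, $c_0$ is written after $\lambda_1$. For $l<r$, a process that writes $c_l$ next reads $c_{l+1}$. By induction, every $c_l$ is written after $\lambda_1$. A tester that writes $c_l$ after $\lambda_1$ later reads some $x\in C_l$, which must have been written in between. By the claim, $x$ is one of $x_1,\dots,x_k$. ∎

*Proof of Theorem 2.* Combine the first part of Lemma 5 with Proposition 6 for $d=2$ and $m_2=k+1$. The protocol has size $O(\nu+r)$ and its threads have at most six actions. For larger $d$, add unused registers. ∎

The second part of Lemma 5 gives Theorem 3(2) in the uninitialized case.

## 4 Lower Bounds for Initialized Protocols

The previous reduction spends one small symbol per choice. When $\bot$ can be read, one *valuation* of the small registers per choice is enough.

### 4.1 Clocks

A *script* is a sequence of write actions, executed from $v_0$. It is *drifting* if, for every non-empty factor (block of consecutive actions), there is a register $i$ such that the factor writes to $i$ but never writes to it the symbol that it held just before the factor.

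**Lemma 7.** *For every profile $\mathbf m$, there is a drifting script of length $\pi(\mathbf m)$ on registers $2,\dots,d$ that writes $m_i$ distinct symbols to register $i$.*

*Proof.* We use a variant of the reflected Gray code. A *1-sweep* is empty. For $j\ge2$, a *$j$-sweep* starts when registers $2,\dots,j$ have all been written. It consists of $m_j$ successive $(j-1)$-sweeps, separated by $m_j-1$ writes to register $j$. These writes go through all symbols of register $j$ other than the one it held when the sweep began. A $j$-sweep has length $m_2\cdots m_j-1$.

For $j=2,\dots,d$ in turn, the script writes a first symbol to register $j$ and performs a $j$-sweep. Its length is $\pi(\mathbf m)$.

Given a non-empty factor, let $i$ be the highest register that it writes. Cut the script at all writes to registers above $i$. The factor lies within one piece, which is either an $i$-sweep or the prefix ending with the first $i$-sweep. In either case, the value of register $i$ at the start of the piece and the values written to it in the piece are pairwise distinct. ∎

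**Example 8.** For the profile $(2,2)$, the script goes through the valuations $\bot\bot,\ 0\bot,\ 1\bot,\ 10,\ 00,\ 01,\ 11$.

A *clock* is a script $w_1\cdots w_L$ obtained by strictly alternating two drifting scripts of equal length on disjoint sets of registers. Let $v_t$ be the valuation after $w_1\cdots w_t$. A *scan* of $v_t$ reads $v_t(i)$ from each register $i$ of the clock, one after another. The sequence $\mathsf{tick}_t$ consists of $w_t$ followed by $L$ scans of $v_t$. Below, "executing $w_t$" means performing the first action of $\mathsf{tick}_t$.

**Lemma 9 (Lockstep).** *Consider an execution in which certain processes, called runners, each perform all of $\mathsf{tick}_1,\dots,\mathsf{tick}_L$ in this order, possibly with other actions in between. Suppose that every write outside these ticks either goes to a register not used by the clock or writes a symbol not used by the clock. Then, for each $s<L$, all runners execute $w_s$ before any runner executes $w_{s+1}$.*

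*Proof.* Let $s$ be the least index for which this fails. Let $p$ be a runner that executes $w_s$ after another has executed $w_{s+1}$. By minimality, all executions of $w_1,\dots,w_{s-1}$ precede the first execution of $w_s$.

At any moment, call *frontier* the largest $t$ such that $w_t$ has been executed. During the $L$ scans of $v_s$ by $p$, the frontier is non-decreasing and lies in $[s+1,L]$. Hence it has a constant value $t$ throughout one of these scans.

Of the two alternated scripts, consider the one that contains $w_{s+1}$. Its actions among $w_{s+1},\dots,w_t$ form a non-empty factor. Since it is drifting, there is a register $i$ such that some $w_j$ with $s<j\le t$ writes to $i$, and none of $w_s,\dots,w_t$ writes $v_s(i)$ to $i$. Here we use that the other script, which contains $w_s$, does not touch $i$.

Some runner has executed $w_j$ after the first execution of $w_s$ and before the chosen scan. So when $p$ reads register $i$ in this scan, the most recent write to $i$ is later than the first execution of $w_s$. It is therefore one of $w_s,\dots,w_t$, or a write outside the ticks. None of these stores $v_s(i)$ in register $i$, so the read is impossible. ∎

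### 4.2 One Unrestricted Register

**Proposition 10.** *Given a profile $\mathbf m$ and an instance of SELECT with $k=\pi(\mathbf m)$, one can construct in time $O(kdN)$ an equivalent instance of TARGET whose protocol has profile $\mathbf m$.*

*Proof.* Let $g_1\cdots g_k$ be the script of Lemma 7 and let $e_1,\dots,e_k$ be distinct fresh symbols. Then $\mathsf{write}_1(e_1)\,g_1\cdots\mathsf{write}_1(e_k)\,g_k$ is a clock of length $2k$. With further fresh symbols $c_1,\dots,c_r$, the protocol offers the following behaviours.

- A *runner*, for $j=1,\dots,k$, chooses $x\in X_j$ and performs $\mathsf{tick}_{2j-1}\,\mathsf{tick}_{2j}$ with $x$ in place of $e_j$. The branches for different $x$ merge after $\mathsf{tick}_{2j}$. At the end it performs $\mathsf{read}_1(c_1)\cdots\mathsf{read}_1(c_r)$.
- *Tester $l$* performs $\mathsf{read}_1(C_l);\ \mathsf{write}_1(c_l)$.

Given a solution, take one runner that chooses it and one copy of each tester. Each tester reads an element of its set when the runner writes one, and then waits. After the last tick, the testers write $c_1,\dots,c_r$ in turn and the runner reads them.

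Conversely, a synchronizing execution contains a runner, since testers read symbols that only runners write. After renaming every element of $X_j$ to $e_j$, Lemma 9 applies. Thus all writes of elements of $X_j$ precede all executions of $w_{2j}$. Let $x_j$ be the last element of $X_j$ to be written. Every runner reads its own choice after executing $w_{2j}$, so this choice is $x_j$. Hence $x_1,\dots,x_k$ are the only elements of $X$ ever written. A runner reads every $c_l$, so for each $l$ some tester has read an element of $C_l$. Therefore $x_1,\dots,x_k$ is a solution. ∎

Together with Lemma 5, this completes the proof of Theorem 3(2).

### 4.3 Logarithmically Many Boolean Registers

*Proof of Theorem 4.* Take a 3-CNF formula with $\nu$ variables and $r\ge1$ clauses. Let $g$ be the least integer such that $K=2^g-1\ge\nu+r$. Lemma 7 gives a drifting script of length $2^{g+1}-2=2K$ on $g$ registers with writable symbols $0,1$. Two copies on disjoint registers form a clock of length $4K$. We keep register 1 outside the clock, so $d=2g+1$.

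Every process goes through rounds $j=1,\dots,K$ and then is in $q_f$. Round $j$ has the form

$$\mathsf{write}_1(a);\ \mathsf{tick}_{4j-3};\ \mathsf{tick}_{4j-2};\ \mathsf{read}_1(b);\ \mathsf{tick}_{4j-1};\ \mathsf{tick}_{4j}.$$

We call $a\in\{0,1\}$ the *proposal* and $b\in\{0,1\}$ the *outcome*. In a synchronizing execution, Lemma 9 shows that all proposals of a round are written before any of its outcomes is read. It also shows that all its outcomes are read before the next round begins. So all processes obtain the same outcome, and it is one of the proposals of that round.

There is one initial state per clause, and a process remembers its clause $l$.

- In round $j\le\nu$, it proposes either bit and takes the outcome as the value of variable $j$. It records whether clause $l$ has been satisfied, and continues beyond round $\nu$ only if so.
- In round $\nu+l'$ with $1\le l'\le r$, it proposes 1 if $l'=l$ and 0 otherwise. It accepts only the outcome 1.
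- In any remaining round, it proposes and reads 0.

In a synchronizing execution, the first $\nu$ outcomes form an assignment that satisfies the clause of every process. The next $r$ rounds ensure that every clause belongs to some process. So the formula is satisfiable.

Conversely, given a satisfying assignment, take one process per clause and let all of them complete each action before any starts the next. They propose the assignment in the first $\nu$ rounds, and the process of clause $l$ proposes last in round $\nu+l$. This execution is synchronizing.

The protocol has polynomial size and at least $K$ states, so $d=O(\log|\mathcal P|)$. Since $2^{d/2}=O(\nu+r)$, the bound under ETH follows. ∎

## 5 An Algorithm for DNF-PRP

We now prove Theorem 3(1). A *small valuation* assigns to each small register either $\bot$ or one of its writable symbols. There are at most $\prod_i(m_i+1)\le2^{\sigma+d}$ of them, where $\sigma=\sigma(\mathbf m)\le\pi(\mathbf m)$.

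### 5.1 Witnesses

It suffices to decide whether one can reach a configuration with a given valuation $v_f$ whose set of populated states lies between two given sets $\emptyset\ne Q_+\subseteq F$. Indeed, we can try every clause of $\phi$, every valuation compatible with it and, to make $Q_+$ non-empty, every choice of one populated state.

A word over $\Delta$ is

- *consistent* if its actions can be executed in order from $v_0$, ignoring states;
- *forward-justified from $S$* if the source of each letter is in $S$ or is the destination of an earlier letter;
- *backward-justified from $T$* if the destination of each letter is in $T$ or is the source of a later letter.

Let $\mathcal R$ be a family of subsets of $\Delta$. A *witness* is a consistent word that ends with valuation $v_f$, is forward-justified from $Q_0$ and backward-justified from $F$, and contains a transition from each set in $\mathcal R$.

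**Lemma 11.** *Let $\mathcal R$ consist, for each $q\in Q_+\setminus Q_0$, of the set of transitions with destination $q$. A configuration as above is reachable if and only if there is a witness.*

*Proof.* The transitions of a suitable execution form a witness. Conversely, each position of a witness belongs to a subsequence that forms a path from $Q_0$ to $F$. Choose such a subsequence for each position. For each $q\in Q_+$, also choose a possibly empty subsequence that forms a path from $Q_0$ to $q$. Assign one process to each chosen subsequence. At each position, all processes whose subsequence contains it take that transition, one after another. There is at least one such process, and repeating an action immediately is possible and has no further effect on the registers. ∎

Let $H\subseteq U$ be sets of small valuations. A consistent word *respects* $(U,H)$ if its small valuation is always in $U$, and is in $H$ whenever register 1 is written. The following proposition, proved in the appendix, shows that only $H$ contributes to the exponent.

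**Proposition 12.** *Given $H\subseteq U$ and a family $\mathcal R$ of at most $n$ sets, one can decide in time $2^{|U|^{O(1)}}|D|^{|H|}n^{O(1)}$ whether some witness respects $(U,H)$.*

### 5.2 The General Case

Try all $(d-1)!$ orders of the small registers. For each order, let $U=H$ consist of the small valuations whose non-$\bot$ registers form a prefix of the order. Every witness respects one of these pairs: list the registers in the order of their first writes, with unwritten registers last. Since $m_2\ge\dots\ge m_d$, we have $|U|\le1+\pi(\mathbf m)$. Proposition 12 gives Theorem 3(1) for $k=\pi(\mathbf m)$.

### 5.3 The Uninitialized Case

Let $\mathcal P$ be uninitialized. A consistent word is *opening* if it is forward-justified from $Q_0$. It is *closing* if it is backward-justified from $F$ and ends with valuation $v_f$.

**Lemma 13.** *For every closing word, there is a closing word with the same set of transitions that respects a pair $(U,H)$ with $|H|\le\sigma+1$ and $|U|\le d+(\sigma+1)(\sigma+d)$.*

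*Proof.* Let $w$ be closing. For each small register $i$ accessed in $w$, order the symbols read from or written to it by their last access, as $b_1,\dots,b_p$. All of them are written in $w$, so $p\le m_i$. At any point of $w$, the *due* symbol of $i$ is the first symbol in this list that still has an access to come, or $b_p$ if there is none. The due symbol of a register that is never accessed is $\bot$. Let $H$ be the set of small valuations formed by the due symbols along $w$. Then $|H|\le\sigma+1$.

We insert writes so that the small registers return to their due symbols between the letters of $w$. At the beginning, insert a write of $b_1$ to each accessed small register. Next, consider an access to register $i$ with symbol $a$, and let $b$ and $b'$ be the due symbols of $i$ just before and just after it.

- If $a\ne b'$, insert a write of $b'$ just after the access. In this case $b'$ is accessed later in $w$. Since the register now holds $a$, the word $w$ writes $b'$ later.
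- If $a\ne b$, insert a write of $a$ just before the access. In this case the last access with $b$ is still to come, and the last access with $a$ comes after it. So $w$ writes $a$ later.

Thus every inserted write can be taken to be a copy of a later letter of $w$, which preserves backward justification. The new word is consistent and has the same final valuation. Register 1 is accessed only under small valuations in $H$. Apart from at most $d$ small valuations at the beginning, each one is obtained from an element of $H$ by at most one write. Since $1+\sum_i m_i=\sigma+d$, the bound on $|U|$ follows. ∎

Start with $E=\Delta$. Repeatedly delete a transition that occurs in no opening word over $E$, or in no closing word over $E$.

The first test is done by saturation. Mark a transition of $E$ when its source is initial or is the destination of a marked transition, provided that it is a write, or a read matched by a marked write. Every transition of an opening word gets marked. Conversely, listing the marked transitions in order, with a copy of the matching write before each read, gives an opening word.

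For the second test on a transition $\delta$, apply Proposition 12 with transition set $E$, all states initial and $\mathcal R=\{\{\delta\}\}$. By Lemma 13, it suffices to try the $2^{(\sigma+d)^{O(1)}}$ pairs $(U,H)$ of the stated sizes. The total time is $2^{(\sigma+d)^{O(1)}}|D|^{\sigma}n^{O(1)}$.

We claim that a non-empty witness exists if and only if the final set $E$ is non-empty and meets every set in $\mathcal R$. A witness is both opening and closing, so its transitions are never deleted.

Conversely, choose an opening word and a closing word over $E$ through each $\delta\in E$. Concatenate all the opening words, followed by all the closing words. Within each piece, every read is preceded by a write to the same register, so the concatenation is consistent. Both halves contain all of $E$, so it is justified in both directions. If $v_f(i)\ne\bot$, the last piece leaves $v_f(i)$ in register $i$. If $v_f(i)=\bot$, no transition of $E$ writes to $i$, because each occurs in a closing word. Hence the concatenation is a witness.

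The empty word is tested directly. This completes the proof of Theorem 3. ∎

# Technical appendix

## A Proof of Proposition 12

### A.1 Walks That Accumulate a Set

A partial map $f$ on the subsets of a finite set $E$ is *increasing* if, whenever $f(X)$ is defined and $X\subseteq Y$, the set $f(Y)$ is defined and $X\subseteq f(X)\subseteq f(Y)$.

Consider a finite directed multigraph in which each arc $\alpha$ carries an increasing map $f_\alpha$. For a walk $w$, let $f_w$ be the composition of these maps along $w$. The *type* of $w$ consists of its first vertex, its last vertex, and the list of arcs by which it enters previously unvisited vertices. For a type $\tau$, let $f_\tau(X)$ be the union of the sets $f_w(X)$ over all walks $w$ of type $\tau$ for which $f_w(X)$ is defined. If there is no such walk, $f_\tau(X)$ is undefined. The map $f_\tau$ is increasing.

**Lemma A.1.** *If $f_\tau(X)$ is defined, it equals $f_w(X)$ for a single walk $w$ of type $\tau$. Given oracles for the maps $f_\alpha$, one can evaluate $f_\tau(X)$ in time polynomial in $|E|$ and the size of the graph.*

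*Proof.* Let $y_0$ be the first vertex of $\tau$, and let $\alpha_1,\dots,\alpha_p$ be its arcs, with heads $y_1,\dots,y_p$. Put $Y_j=\{y_0,\dots,y_j\}$. Start with $Z=X$ and run phases $j=0,\dots,p$.

In phase $j$, a vertex is *accessible* if it can be reached from $y_j$ by arcs inside $Y_j$ whose maps are defined at $Z$. While some arc $\beta$ inside $Y_j$ has an accessible tail and $f_\beta(Z)\supsetneq Z$, replace $Z$ by $f_\beta(Z)$. Then proceed as follows.

- If $j<p$, check that $\alpha_{j+1}$ has an accessible tail and that its map is defined at $Z$. Apply this map to $Z$.
- If $j=p$, check that the last vertex of $\tau$ is accessible. Return $Z$.

If a check fails, return "undefined".

A walk of type $\tau$ stays inside $Y_j$ until it first takes $\alpha_{j+1}$. Suppose that its map is defined at $X$. By induction along the walk, in each phase it visits only vertices accessible at the end of the saturation, and its value is contained in the saturated set $Z$. So no check fails, and the output contains its final value.

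Conversely, during phase $j$ we maintain a walk that ends in $y_j$, enters new vertices by $\alpha_1,\dots,\alpha_j$, and has a value containing $Z$. When $\beta$ is applied, extend this walk to the tail of $\beta$ and take $\beta$. The head of $\beta$ was visited by the old walk, so we can return to $y_j$ by repeating a suffix of the old walk. All maps remain defined, because they are increasing. At the end of the phase, a successful check lets us extend the walk through $\alpha_{j+1}$, or to the last vertex. We obtain a walk of type $\tau$ whose value contains the output, and hence equals it. ∎

### A.2 The Memory Graph

We may assume that the small parts of $v_0$ and $v_f$ lie in $U$. The graph $G$ has a vertex $(a,u)$ for each $a\in D$ and $u\in U$, and a *hub* $(*,u)$ for each $u\in H$. It has three kinds of edges.

- Each transition that does not write to register 1 labels an edge from $(a,u)$ to $(a,u')$ whenever its action is possible in $(a,u)$ and leads to $(a,u')$.
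- For $u\in H$, each transition with action $\mathsf{write}_1(a)$ labels an edge from $(*,u)$ to $(a,u)$.
- For $u\in H$ and $a\in D$, an unlabelled edge goes from $(a,u)$ to $(*,u)$.

The sets $\{a\}\times U$ are the *fibres*. No edge joins two different fibres.

We allow each step of a walk in $G$ to be a non-empty set of parallel edges. Their labels can be executed in any order, since they either perform the same write or all leave the valuation unchanged. Justification of walks is defined as for words, with "earlier" and "later" referring to steps, and with no condition on unlabelled edges. A witness respecting $(U,H)$ then exists if and only if there is a *good walk*: a walk from $v_0$ to $v_f$ that is forward-justified from $Q_0$, is backward-justified from $F$, and has a label in every set of $\mathcal R$.

For a set $E$ of edges, let $\mathrm{Fwd}(E,x,S)$ be the set of edges occurring on closed walks at $x$ that stay within $E$ and are forward-justified from $S$. Such walks can be concatenated, so a single one, possibly empty, uses all these edges. Define $\mathrm{Bwd}(E,x,T)$ likewise for backward justification.

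**Lemma A.2.** *If the edges of $E$ touch at most $h\le|H|$ hubs, then $\mathrm{Fwd}(E,x,S)$ and $\mathrm{Bwd}(E,x,T)$ can be computed in time $2^{|U|^{O(1)}}|D|^h n^{O(1)}$.*

*Proof.* We apply Lemma A.1 twice. The first graph has the vertices of $G$, and an arc $(y,z)$ whenever $E$ has an edge from $y$ to $z$. An edge is *enabled* by $X\subseteq E$ if it is unlabelled, or if the source of its label is in $S$ or is the destination of a label in $X$. The map of $(y,z)$ adds to $X$ all enabled edges of $E$ from $y$ to $z$, and is undefined if there is none. These maps are increasing, and $\mathrm{Fwd}(E,x,S)$ is the union of the defined sets $f_w(\emptyset)$ over closed walks $w$ at $x$.

Call $x$ and the hubs touched by $E$ *key vertices*. Cut a closed walk at $x$ at all its visits to key vertices. The inner vertices of each piece lie in one fibre. There are $A\le|D|\,2^{|U|^{O(1)}}$ types that start and end at key vertices and have all their other vertices in one fibre.

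The second graph has the key vertices as vertices and these types $\tau$ as arcs, with maps $f_\tau$. By Lemma A.1, each value of $f_\tau$ is attained by a walk in the first graph and contains the values of all walks of type $\tau$. So closed walks at $x$ give the same union in both graphs. The second graph has at most $h+1$ vertices, so its closed walks at $x$ have at most $(A+1)^h$ types. Evaluate each of them at $\emptyset$ using Lemma A.1, and take the union.

For $\mathrm{Bwd}$, reverse all edges and transitions. ∎

### A.3 Skeletons

Consider a good walk and the subgraph formed by its vertices and edges. The walk traverses the strongly connected components $K_0,\dots,K_p$ of this subgraph in order. Let $x_j$ and $y_j$ be its first and last vertices in $K_j$, and let $H_j$ be the set of hubs in $K_j$. The sequence $(x_j,y_j,H_j)_{j\le p}$ is its *skeleton*. We have $x_0=v_0$ and $y_p=v_f$.

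Let $s$ be the number of non-empty sets $H_j$. These sets are disjoint, so each has at most $|H|-s+1$ elements. The $s$ components that contain hubs separate the rest of the walk into $s+1$ stretches. In each stretch, including its endpoints, the non-hub vertices are consecutive and therefore lie in one fibre. In particular, each stretch contains at most $|U|$ components without hubs.

A skeleton is thus described by $s+1$ symbols of $D$ and $|U|^{O(1)}$ further bits. For each $s\le|H|$, we enumerate all sequences with these properties. There are at most $2^{|U|^{O(1)}}|D|^{s+1}$ of them.

For each candidate, we maintain a list of edge sets

$$E_0,\ B_1,\ E_1,\ \dots,\ B_p,\ E_p .$$

Initially, $E_j$ contains all edges that touch no hub outside $H_j$, and $B_j$ contains all edges from $y_{j-1}$ to $x_j$. For a given set in the list, let $S$ consist of $Q_0$ and the destinations of all labels in the sets to its left. Let $T$ consist of $F$ and the sources of all labels in the sets to its right. Apply the following rules until nothing changes.

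- Replace $E_j$ by $\mathrm{Fwd}(E_j,x_j,S)\cap\mathrm{Bwd}(E_j,y_j,T)$.
- Delete from $B_j$ every labelled edge whose label has its source outside $S$ or its destination outside $T$.

Accept the candidate if every $B_j$ is non-empty, $E_j$ is non-empty whenever $x_j\ne y_j$, and the remaining labels meet every set in $\mathcal R$.

**Completeness.** Take a good walk and its skeleton. We show by induction that the edges it uses in $K_j$ stay in $E_j$, and that those it uses from $K_{j-1}$ to $K_j$ stay in $B_j$. For the second rule, this follows from the justification of the walk.

For the first rule, extend the part of the walk in $K_j$ by a path from $y_j$ to $x_j$ inside $K_j$. This path only repeats edges, so the result is a closed walk at $x_j$ that is forward-justified from $S$. Placing the same path in front instead gives a closed walk at $y_j$ that is backward-justified from $T$. No edge of the walk is deleted, so the candidate is accepted.

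**Soundness.** Suppose that a candidate is accepted. Each non-empty $E_j$ is the edge set of a closed walk at $x_j$ that is forward-justified from its set $S$. It is also the edge set of a closed walk at $y_j$ that is backward-justified from its set $T$. In particular, $E_j$ contains a path from $x_j$ to $y_j$.

Follow the first closed walk, then this path, then the second closed walk. Both closed walks use all of $E_j$, so the result is forward-justified from $S$ and backward-justified from $T$. If $E_j$ is empty, then $x_j=y_j$ and we use the empty walk. Joining these walks by the steps $B_j$ gives a walk from $v_0$ to $v_f$ that uses all remaining edges. By the definition of $S$ and $T$, it is good.

**Running time.** For each candidate, the rules are applied a number of times polynomial in $|U|$ and $n$. By Lemma A.2, the candidates with a given $s$ take total time

$$2^{|U|^{O(1)}}\,|D|^{s+1}\,|D|^{|H|-s+1}\,n^{O(1)}=2^{|U|^{O(1)}}\,|D|^{|H|}\,n^{O(1)} .$$

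Summing over $s\le|H|$ proves Proposition 12. ∎
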